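# Locally Private Self-Play when Players Change Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An episode of self-play involves two people. Existing privacy guarantees for Markov games protect the pair and assume that different pairs do not overlap. We ask what it costs to protect one player who meets $d$ different opponents, each of whom holds part of her data. For a tabular game of fixed size and every sufficiently large league schedule, the minimax regret over $K$ episodes under pure player-level local differential privacy is $\widetilde\Theta(d^{1/4}\sqrt K/\epsilon)$. In a round robin this is $\widetilde\Theta(K^{5/8}/\epsilon)$. Protocols that privatize pair by pair lose $\sqrt d$ instead of $d^{1/4}$, while approximate privacy removes the dependence on $d$. The lower bound allows any number of rounds of interaction and rests on a Fisher information inequality for overlapping inputs. Our methods also give the optimal error, $\widetilde\Theta(n^{-3/4}/\epsilon)$, for estimating the parameter of an Erdős–Rényi graph under pure local node privacy.

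## 1 Introduction

Qiao and Wang (2024) introduced local differential privacy (LDP) for two-player zero-sum Markov games. In each episode a pair of users executes a policy chosen by a central agent and returns a privatized trajectory. Their algorithm, DP-Nash-VI, has regret $\widetilde O(\sqrt K/\epsilon)$ on a game of fixed size. They take the pairs to be unique, and note in a footnote that a returning pair can be grouped with its earlier visits.

Grouping works when two people always return together. But drivers, traders and card players usually return with someone else. Their episodes then form the edges of a graph and cannot be partitioned by owner. This has no counterpart in single-agent learning, and it changes what a local guarantee must cover: a player who sends nothing can still be exposed by her opponents' reports.

**Question 1.1.** *What is the optimal regret of locally private self-play when the unit of privacy is a player, and players change opponents?*

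| Protocol | Privacy | League | Round robin |
|---|---|---|---|
| DP-Nash-VI with budget $\epsilon/(dm)$ | $\epsilon$ | $\widetilde O(dm\sqrt K/\epsilon)$ | trivial |
| Any pairwise protocol (Theorem 5.3) | $\epsilon$ | $\Omega(\sqrt{dK}/\epsilon)$ | $\Omega(K^{3/4}/\epsilon)$ |
| **Algorithm 1** (Theorem 5.2) | $\epsilon$ | $\widetilde O(d^{1/4}\sqrt K/\epsilon)$ | $\widetilde O(K^{5/8}/\epsilon)$ |
| **Any protocol** (Theorem 5.3) | $\epsilon$ | $\Omega(d^{1/4}\sqrt K/\epsilon)$ | $\Omega(K^{5/8}/\epsilon)$ |
| **Algorithm 1** (Theorem 5.4) | $(\epsilon,\delta)$ | $\widetilde O(\sqrt{K\log(e/\delta)}/\epsilon)$ | same |

*Table 1: Regret under player-level LDP when every player meets $d$ opponents $m$ times each. The size of the game is fixed, $\epsilon\le1/4$, and there are at least $\sqrt d\,\mathrm{polylog}(K)/\epsilon^2$ players. In the last row, $\log(e/\delta)$ replaces $\sqrt d$ in this requirement.*

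**Our contributions.**

- We define player-level LDP and give a polynomial-time algorithm with regret $\widetilde O(H^{5/2}S^2AB\,d^{1/4}\sqrt K/\epsilon)$. Rematches with the same opponent cost only logarithmic factors.
- We prove a lower bound of $\Omega(\min\{HK,H^2S\,d^{1/4}\sqrt K/\epsilon\})$ on every league schedule, for fully interactive protocols. The dependence on $d$, $K$ and $\epsilon$ is therefore optimal. The key step is an information inequality (Theorem 4.2).
- We obtain polynomial separations between pure and approximate privacy, both for self-play and for Erdős–Rényi estimation (Corollary 5.5).

### 1.1 Related work

Locally private reinforcement learning was introduced by Garcelon et al. (2021). Richard (2026) and Yang (2026) recently sharpened its dependence on the size of the model. In particular, Yang proves an $H^2S\sqrt K/\epsilon$ lower bound for time-homogeneous models and a fixed privacy channel. These works use a new user in each episode. User-level LDP (Acharya et al., 2023; Kent et al., 2024) allows many records per user, but each record has one owner. Cai et al. (2025) protect individuals in pairwise comparisons with a trusted curator.

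The closest work is on *local node privacy*, introduced by Raskhodnikova et al. (2026a) and applied to subgraph counting in Raskhodnikova et al. (2026b). Our definition is theirs, with trajectories in place of edge indicators. For Erdős–Rényi estimation under approximate privacy they prove the rate $\widetilde\Theta(1/(n\epsilon))$, with a lower bound valid for a constant number of rounds. They also separate pure from approximate noninteractive protocols by a factor $1/\epsilon$, for clique size. We determine the pure Erdős–Rényi rate. Our separation is polynomial in $n$ and holds for any number of rounds.

Several of our ingredients are borrowed. The planner is optimistic Nash value iteration (Xie et al., 2020; Liu et al., 2021), and the division into planner and Privatizer follows Qiao and Wang. Our estimator uses random signs (Bassily and Smith, 2015) and shrinking clipping radii (Biswas et al., 2020). Raskhodnikova et al. (2026a) observed that one neighbor has a small effect on a suitably truncated degree, and that these effects can be summed in $\ell_2$ under approximate privacy. Theorem 5.4 adapts that idea. Lemma C.1 is related to their $\ell_1$ bound on privacy losses, and Lemma C.2 is a contraction argument in the style of Dobrushin (1970). For disjoint inputs, Fisher information bounds under LDP are due to Barnes et al. (2020).

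## 2 Problem Setup

### 2.1 Markov Games and Regret

The game has $S$ states, horizon $H$ and a fixed initial state $s_1$. The max-player has $A$ actions and the min-player has $B$. Rewards $r_h(s,a,b)\in[0,1]$ are known and deterministic. Transitions $P_h(\cdot|s,a,b)$ are unknown.

In episode $k$ the agent announces a possibly correlated Markov policy $\pi^k$ with marginals $(\mu^k,\nu^k)$. Writing $\dagger$ for a best response,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^{\dagger,\nu^k}(s_1)-V_1^{\mu^k,\dagger}(s_1)\big].$$

We abbreviate $u=(h,s,a,b)$, $U=HSAB$ and $D=US$. Let $q^\pi(u)$ be the probability that $\pi$ visits $u$, and let $q^\pi(u,s')=q^\pi(u)P(s'|u)$. Throughout, $\epsilon\le1$, $\beta$ is a failure probability, and $\iota=C_0\log(2DK/\beta)$ for a sufficiently large absolute constant $C_0$. The notation $\widetilde O$ hides powers of $\iota$.

### 2.2 Schedules and Player-Level Privacy

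A *schedule* is a fixed public list of $K$ pairs from $n\le2K$ players. Its *match graph* is the simple graph joining players who meet. We use three properties.

- A schedule is *$(d,m)$-bounded* if its match graph has maximum degree at most $d$ and each pair occurs at most $m$ times.
- It is *$n_0$-spread* if each player appears at most $2+N/n_0$ times in any $N$ consecutive episodes.
- It is a *league* if it is a sequence of perfect matchings in which every player meets exactly $d$ opponents, $m$ times each.

A league has $K=ndm/2$ and is $n/2$-spread. Unique pairs correspond to $d=m=1$. A *round robin* has $d=n-1$ and $m=1$.

Both players of episode $k$ record its trajectory $X_k$. Between episodes, the agent may adaptively query any players, with an arbitrary finite bound on the number of queries. A player's message is drawn with her own independent coins. Its distribution depends on the public transcript and on the trajectories she has recorded. The transcript $Z$ contains all policies, queries, public coins and messages, and the agent sees nothing else.

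By feeding the players arbitrary trajectories, we regard a protocol as a randomized map from $X=(X_1,\dots,X_K)$ to $Z$.

**Definition 2.1 (Player-level LDP).** A protocol is *$(\epsilon,\delta)$-PLDP* if, for all $X,X'$ that differ only in the episodes of one player and all events $\mathcal E$,
$$\mathbb P[Z(X)\in\mathcal E]\le e^\epsilon\,\mathbb P[Z(X')\in\mathcal E]+\delta .$$
When $\delta=0$ we write *$\epsilon$-PLDP*.

**Remark 2.2.** For $d=m=1$, the LDP protocol of Qiao and Wang satisfies this definition. We call a protocol *pairwise* if each message uses the trajectories of only one pair. Their protocol is pairwise, with or without grouping of returning pairs.

## 3 Algorithm

A player's average over many episodes is cheap to privatize when it is concentrated around a value common to all players. We therefore hold the policy fixed over batches, and give each batch a *share* of the privacy budget.

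**Assumption 3.1 (Private estimates).** Suppose the Privatizer is called on disjoint batches of consecutive episodes. Each batch has a policy $\pi$, a length $N$ and a share $\alpha\ge1/(U\iota)$, all chosen before it begins, and the shares sum to at most one. Then for a known $\kappa\ge1$, with probability at least $1-\beta$, every call returns $\widetilde q\in[0,1]^D$ with
$$\max_{u,s'}|\widetilde q(u,s')-q^\pi(u,s')|\le\kappa\sqrt{H/(\alpha N)} .$$

We write $\widetilde q(u)=\sum_{s'}\widetilde q(u,s')$. For matrices $\overline Q,\underline Q$, a coarse correlated equilibrium (CCE) is a distribution $\pi$ on action pairs with
$$\mathbb E_\pi\overline Q(a,b)\ge\max_{a'}\mathbb E_\pi\overline Q(a',b),\qquad \mathbb E_\pi\underline Q(a,b)\le\min_{b'}\mathbb E_\pi\underline Q(a,b').$$
One always exists and can be found by linear programming.

> **Algorithm 1: Batch-Nash-VI**
>
> For all $u$, set $\lambda(u)=2$ and let $\widetilde P(\cdot|u)$ be uniform. Repeat the following phase.
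>
> 1. **Plan.** Set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, compute
> $$\overline Q_h=\min\{H,\ r_h+\widetilde P\,\overline V_{h+1}+H\lambda\},\qquad \underline Q_h=\max\{0,\ r_h+\widetilde P\,\underline V_{h+1}-H\lambda\}.$$
> At each state let $\pi_h$ be a CCE, $\overline V_h=\mathbb E_{\pi_h}\overline Q_h$ and $\underline V_h=\mathbb E_{\pi_h}\underline Q_h$. Set $\Delta=(\overline V_1-\underline V_1)(s_1)$.
> 2. **Play.** For each $g=1,2,4,\dots$ with $g\le U$:
>    - Set $\alpha=g/(U\iota)$, $\eta=\Delta/(24HSg\iota)$ and $N=\lceil H\kappa^2/(\alpha\eta^2)\rceil$.
>    - Run $\pi$ for $N$ episodes and obtain $\widetilde q$ from the Privatizer with share $\alpha$.
>    - Let $W=\{u:\widetilde q(u)\lambda(u)\ge4S\eta\}$. If $|W|\ge g$, go to step 3.
> 3. **Update.** For each $u\in W$, set $\widetilde P(\cdot|u)=\widetilde q(u,\cdot)/\widetilde q(u)$ and halve $\lambda(u)$.
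>
> Run $\pi$ to the end without further calls if $\Delta\le0$, if fewer than $N$ episodes remain, if step 2 exhausts its values of $g$, or if the Privatizer halts.

**Algorithmic design.** The number $\lambda(u)$ is a confidence radius, and $\Delta$ bounds the Nash gap of $\pi$. A policy with a large $\Delta$ is run only briefly. The number $g$ is a guess of how many radii the batch will halve. Making the share proportional to $g$ ties privacy spending to progress.

## 4 Main results

The first result holds for any Privatizer.

**Theorem 4.1.** *The shares requested by Algorithm 1 always sum to at most one. Under Assumption 3.1, with probability at least $1-\beta$,*
$$\mathrm{Regret}(K)\le34\,\iota^2\kappa\,H^{5/2}S^2AB\sqrt K .$$

The second limits what any pure protocol can learn. For a graph with edge set $E$, let $E_i$ be the set of edges at vertex $i$, called its *star*.

**Theorem 4.2 (Information inequality).** *Consider a simple graph with $n$ vertices and maximum degree at most $d$. Let $(x_e)_{e\in E}$ be independent and finitely supported, and let $\epsilon\le1/4$. Suppose that $Z$ has a conditional density $p(z|x)$ such that*

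1. *$p(z|x)=\prod_i p_i(z,x_{E_i})$ for nonnegative functions $p_i$;*
2. *$p(z|x)\le e^\epsilon p(z|x')$ whenever $x,x'$ differ only within one star.*

*Let $\psi_e=\psi_e(x_e)$ be centered random vectors, of any common dimension, with $\mathbb E\psi_e\psi_e^\top\preceq\sigma^2I$. Then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_e\psi_e\,\Big|\,Z\Big]\Big\|_2^2\le400\,\epsilon^2\sigma^2n\sqrt d .$$
*If moreover $p(z|x)=\prod_e p_e(z,x_e)$, the bound improves to $2\epsilon^2\sigma^2n$.*

When the $\psi_e$ are scores, the left side is the trace of the Fisher information of $Z$. So the $nd/2$ edges of a regular graph yield only as much information as $O(n\sqrt d)$ edges with disjoint owners.

## 5 Privatizers for Pure and Approximate PLDP

### 5.1 The Star Privatizer

The construction has two parameter settings:

- pure privacy: $\gamma=1/2$ and $\epsilon_0=\epsilon/\iota$;
- approximate privacy: $\gamma=1$ and $\epsilon_0=\epsilon/\sqrt{8\iota\log(e/\delta)}$.

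The *record* $\phi_k\in\mathbb R^D$ of episode $k$ is the indicator vector of its $H$ transitions, divided by $\sqrt H$. Let $[y]_\tau$ denote the projection of $y$ onto $[-\tau,\tau]$. A call with share $\alpha$ proceeds as follows.

**(1) Form stars.** Use Lemma B.1 to extract from the batch $R$ edge-disjoint stars. Each has a center, $t$ leaves, and $w$ episodes per leaf. Let $\bar\phi_{ij}$ be the average of the $w$ records of center $i$ with leaf $j$.

**(2) Refine.** Start with $c=0$. Run stages with $\rho=1,\frac12,\frac14,\dots$, stopping after the first stage with $\rho\le2/\sqrt{tw}$. In each stage, select every star independently with probability $\alpha t^{\gamma-1}/\iota$. A selected center $i$ receives a fresh uniform vector $\xi_i\in\{\pm1\}^D$ and reports
$$Y_i=\Big[\frac1t\sum_{j}\big[\langle\xi_i,\bar\phi_{ij}-c\rangle\big]_{\tau\sqrt t}\Big]_\tau+\mathrm{Lap}(2\tau/\epsilon_0),\qquad \tau=2\iota\rho. \tag{1}$$
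Add the average of the vectors $Y_i\xi_i$ to $c$. If no star is selected, leave $c$ unchanged.

**(3) Output.** Return $\sqrt H\,c$, with each coordinate projected onto $[0,1]$.

Each report *charges* $1$ to its center and $t^{-\gamma}$ to each of its leaves. Charges are public and accumulate over all calls. The Privatizer halts permanently if a report would take some player's total above $\iota$.

**Lemma 5.1.** *The Star Privatizer ensures $\epsilon$-PLDP in the pure setting and $(\epsilon,\delta)$-PLDP in the approximate setting. Suppose that every player has at most $d$ opponents, and set $\kappa=\iota^4d^{(1-\gamma)/2}/\epsilon_0$. If the schedule is $n_0$-spread with $n_0\ge\iota UD\kappa^2$, then Assumption 3.1 holds.*

### 5.2 Results under pure PLDP

Substituting Lemma 5.1 into Theorem 4.1 gives the upper bound.

**Theorem 5.2.** *Suppose that every player has at most $d$ opponents and the schedule is $n_0$-spread with $n_0\ge\iota^{11}H^2S^3A^2B^2\sqrt d/\epsilon^2$. Then Algorithm 1 with the pure Star Privatizer is $\epsilon$-PLDP, and with probability at least $1-\beta$,*
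$$\mathrm{Regret}(K)\le\widetilde O\big(H^{5/2}S^2AB\,d^{1/4}\sqrt K/\epsilon\big).$$

The factor $d^{1/4}$ is necessary.

**Theorem 5.3.** *Let $H,S\ge4$, $A\ge2$ and $\epsilon\le1/4$. For every $(d,m)$-bounded schedule and every $\epsilon$-PLDP protocol, there is a game with*
$$\mathbb E[\mathrm{Regret}(K)]\ge\Omega\Big(HK\min\Big\{1,\frac{HS}{\epsilon\,d^{1/4}\sqrt{nm}}\Big\}\Big).$$
*On a league this is $\Omega(\min\{HK,\ H^2Sd^{1/4}\sqrt K/\epsilon\})$. For pairwise protocols on a league, the bound improves to $\Omega(\min\{HK,\ H^2S\sqrt{dK}/\epsilon\})$.*

Fix the size of the game and take $\beta=1/K$. The two theorems then give minimax regret $\widetilde\Theta(d^{1/4}\sqrt K/\epsilon)$ on every league with $n\ge\sqrt d\,\mathrm{polylog}(K)/\epsilon^2$. For fixed $\epsilon$, this includes every large round robin, where $d=\Theta(\sqrt K)$.

### 5.3 Results under approximate PLDP

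The same substitution with the second parameter setting removes $d$.

**Theorem 5.4.** *Suppose that the schedule is $n_0$-spread with $n_0\ge8\iota^{10}H^2S^3A^2B^2\log(e/\delta)/\epsilon^2$. Then Algorithm 1 with the approximate Star Privatizer is $(\epsilon,\delta)$-PLDP, and with probability at least $1-\beta$,*
$$\mathrm{Regret}(K)\le\widetilde O\big(H^{5/2}S^2AB\sqrt{K\log(e/\delta)}/\epsilon\big).$$

### 5.4 Some discussions

If each pair holds one bit instead of a trajectory, Definition 2.1 becomes interactive local node privacy.

**Corollary 5.5.** *Let $n^{-1/4}\mathrm{polylog}(n)\le\epsilon\le1/4$. The minimax expected absolute error for estimating $p$ from $G(n,p)$ under pure interactive $\epsilon$-local node privacy is $\widetilde\Theta(n^{-3/4}/\epsilon)$. The upper bound uses $O(\log n)$ rounds, and the lower bound holds for any number of rounds.*

Our regret bounds still differ by a factor $\sqrt H\,SAB$, and we do not claim tightness on irregular schedules. The model also excludes secret keys shared between players, which would permit secure aggregation. Finally, the min-player's actions have no effect in our hard games. The factor $d^{1/4}$ comes entirely from two people holding each trajectory.

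## 6 Proof overview

**Upper bound.** In a star with $d$ leaves, the center's average fluctuates on the scale $d^{-1/2}$, and each leaf moves it by about $d^{-1}$. A report that costs the center $\epsilon$ therefore costs each leaf only $\epsilon/\sqrt d$. Under pure privacy a player can afford to be a leaf $\sqrt d$ times, so a $d^{-1/2}$ fraction of the stars can report. The effective sample size is $\epsilon^2K/\sqrt d$.

**Lower bound.** We fix the whole transcript and study the posterior law of the edges, so the number of rounds plays no role. This law has one factor per player. The proof has three steps.

1. Pure privacy bounds the total influence of single edges by $O(n\epsilon)$.
2. A change to one star moves the conditional mean of a sum over other edges by $O(\epsilon\sigma\sqrt d)$.
3. Both adjacent and disjoint pairs of edges contribute at most $\sigma$ times the product of these two quantities.

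## 7 Conclusion

Under pure local privacy, the cost of protecting a player is governed by her number of distinct opponents, through a fourth root. Attaining this rate requires players to pool episodes across opponents before reporting. It remains open to find the graph parameter that governs irregular schedules and the optimal dependence on the size of the game.

## Appendix A. Proof of Theorem 4.1

**Lemma A.1.** *If $\|\widetilde P(\cdot|u)-P(\cdot|u)\|_1\le\lambda(u)$ for all $u$, then the planned policy satisfies*
$$V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1)\le\Delta\le4H\sum_uq^\pi(u)\lambda(u).$$

*Proof.* All computed values lie in $[0,H]$, so replacing $\widetilde P$ by $P$ changes a backup by at most $H\lambda$. Suppose that $\overline V_{h+1}\ge V_{h+1}^{\dagger,\nu}$. Then $\overline Q_h\ge Q_h^{\dagger,\nu}$, and the CCE property gives
$$\overline V_h(s)\ge\max_a\mathbb E_{b\sim\nu_h(s)}\overline Q_h(s,a,b)\ge V_h^{\dagger,\nu}(s).$$
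Symmetrically, $\underline V_h\le V_h^{\mu,\dagger}$. Backward induction proves the first inequality. For the second, unroll $\overline Q_h-\underline Q_h\le P_h(\overline V_{h+1}-\underline V_{h+1})+4H\lambda$ under $\pi$. ∎

**Lemma A.2.** *On every run, the values of $g$ over all batches sum to at most $U\iota$.*

*Proof.* A completed batch has $K\ge N\ge\eta^{-2}$. Since $\widetilde q(u)\le S$, a radius is halved only if $\lambda(u)\ge4\eta\ge4/\sqrt K$. Each radius is therefore halved at most $\frac12\log_2K$ times.

The guesses in a successful phase sum to at most $2|W|$. Those in a final unfinished phase sum to at most $2U$. The total is at most $U\log_2K+2U\le U\iota$. ∎

*Proof of Theorem 4.1.* Lemma A.2 shows that the shares sum to at most one. Work on the event of Assumption 3.1, so that each call has error at most its $\eta$ in every coordinate.

*The radii remain valid.* For $u\in W$,
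$$\Big\|\frac{\widetilde q(u,\cdot)}{\widetilde q(u)}-P(\cdot|u)\Big\|_1\le\frac{\|\widetilde q(u,\cdot)-q^\pi(u,\cdot)\|_1+|\widetilde q(u)-q^\pi(u)|}{\widetilde q(u)}\le\frac{2S\eta}{\widetilde q(u)}\le\frac{\lambda(u)}2 .$$
Thus Lemma A.1 applies in every phase.

*Step 2 never exhausts its guesses.* Sort the numbers $q^\pi(u)\lambda(u)$ as $a_1\ge\dots\ge a_U$. Their sum is at least $\Delta/(4H)$. It is also at most $\sum_g g\,a_g$, where $g$ ranges over the at most $\iota$ guesses. So some guess satisfies
$$a_g\ge\frac{\Delta}{4Hg\iota}=6S\eta .$$
Since $\lambda\le2$ and $|\widetilde q(u)-q^\pi(u)|\le S\eta$, this guess gives $|W|\ge g$.

*Summing the regret.* Put $\Lambda=576\iota^3H^3S^2U\kappa^2$. Then $N=\lceil g\Lambda/\Delta^2\rceil\le2g\Lambda/\Delta^2$, because $\Delta\le H$. A batch of actual length $N'\le N$ has regret at most $\Delta N'\le\sqrt{2\Lambda gN'}$. A phase with $\Delta=0$ has no regret. By Cauchy–Schwarz and Lemma A.2,
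$$\mathrm{Regret}(K)\le\sqrt{2\Lambda\cdot U\iota\cdot K}\le34\,\iota^2\kappa H^{5/2}S^2AB\sqrt K.\qquad∎$$

## Appendix B. Analysis of the Star Privatizer

**Lemma B.1.** *From any $N\le K$ episodes in which each player has at most $d$ opponents, one can efficiently extract $R$ edge-disjoint stars with distinct centers such that:*

- *each star has $t\le d$ leaves and $w$ episodes per leaf;*
- *each player is a leaf of fewer than $2t$ stars;*
- *$Rtw\ge N/\iota^2$.*

*Proof.* Let $L=1+\log_2K$. Group the pairs by multiplicity into dyadic ranges $[w,2w)$. One group contains at least $N/L$ episodes, and hence at least $N/(2wL)$ pairs. Keep $w$ episodes from each of these pairs.

In the graph of these pairs, repeatedly remove a vertex of maximum degree together with its remaining star. Group the removed stars by size into dyadic ranges $[t,2t)$. One group has $R\ge N/(4twL^2)$ stars. Just before its first star was removed, every degree was below $2t$. This gives the bound on leaves. Trim each star to $t$ leaves, and use $\iota\ge2L$. ∎

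**Lemma B.2.** *Suppose the $N$ records of a batch are i.i.d. with mean $q\in[0,1]^D$ and Euclidean norm at most one. Suppose each player holds at most $2+N/n_0$ of them, and $\alpha n_0\ge D\kappa^2$. Ignore the halting rule. Then with probability at least $1-\beta/(2K)$, the final $c$, projected onto $[0,1]^D$, is within $\kappa/\sqrt{\alpha N}$ of $q$ in every coordinate.*

*Proof.* We use polynomially many events in $D$, $K$ and $\iota$, each failing with probability $O(e^{-\Omega(\iota)})$. A large $C_0$ makes the total failure probability small enough.

There are at most $\iota$ stages, and each has $\rho\ge1/\sqrt{tw}$. The number $R'$ of stars selected in a stage has mean
$$\bar R=\frac{R\alpha t^{\gamma-1}}{\iota}\ge\frac{\alpha N}{\iota^3d^{1-\gamma}\,tw}. \tag{2}$$
For now assume $\bar R\ge\iota$. A Chernoff bound then gives $R'\ge\bar R/2$.

*One stage.* By the Hilbert-space Hoeffding inequality (Pinelis, 1994), the average of $k$ records is within $\sqrt{\iota/k}$ of $q$ in Euclidean norm, except with probability $2e^{-\iota/8}$. Apply this to each edge average $\bar\phi_{ij}$, to each star average $\bar\phi_i$, and to the average over the selected stars. The last application is valid because selection is independent of the records.

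Suppose the stage starts with $\|c-q\|_2\le\rho$, as the first one does. Then
$$\|\bar\phi_i-c\|_2\le2\sqrt\iota\,\rho,\qquad\|\bar\phi_{ij}-c\|_2\le2\sqrt{\iota t}\,\rho .$$
The signs are fresh, so Hoeffding's inequality gives $|\langle\xi_i,y\rangle|\le\sqrt\iota\,\|y\|_2$ for each of these vectors $y$. Hence neither projection in (1) is active.

Condition on the records, on $c$ and on the selection. Without the projections, the vectors $Y_i\xi_i$ are independent with means $\bar\phi_i-c$. Their coordinates have subexponential norm $O(\iota\rho/\epsilon_0)$. The average of the selected $\bar\phi_i$ is within $\rho\sqrt{\iota/R'}$ of $q$. Bernstein's inequality therefore gives
$$\|c_{\rm new}-q\|_\infty\le\frac{C_1\iota^2\rho}{\epsilon_0\sqrt{\bar R}}, \tag{3}$$
where $C_1\ge1$ is an absolute constant that does not depend on $C_0$. We may assume $\iota\ge8C_1^2$.

*The induction.* If $tw>4$, then $tw\le2+N/n_0$ implies $tw\le2N/n_0$. By (2) and the hypothesis on $n_0$,
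$$\bar R\ge\frac{\alpha n_0}{2\iota^3d^{1-\gamma}}\ge\frac{D\iota^5}{2\epsilon_0^2}.$$
So $\bar R\ge\iota$, and (3) gives $\|c_{\rm new}-q\|_2\le\rho/2$, as the next stage requires. If $tw\le4$, there is only one stage.

In the last stage $\rho\le2/\sqrt{tw}$. By (2) and (3), the final error is at most
$$\frac{2C_1\iota^2}{\epsilon_0\sqrt{tw\bar R}}\le\frac{\kappa}{\sqrt{\alpha N}} .$$
In the remaining case, $tw\le4$ and $\bar R<\iota$, the left side exceeds one and the claim is trivial. ∎

*Proof of Lemma 5.1.* **Privacy.** Change all trajectories of a player $j$, and fix the transcript preceding a report. The noiseless part of (1) changes by at most $2\tau$ if $j$ is its center, by at most $2\tau/\sqrt t$ if $j$ is a leaf, and not at all otherwise. The report's privacy loss is therefore bounded in absolute value by $\epsilon_0$, $\epsilon_0/\sqrt t$ or $0$, respectively. All other parts of the transcript contribute no loss.

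In the pure setting, the halting rule makes these bounds sum to at most $\epsilon_0\iota=\epsilon$ on every transcript.

In the approximate setting, their squares sum to at most $v=\epsilon_0^2\iota$. A privacy loss $\mathcal L$ with $|\mathcal L|\le a$ satisfies $\mathbb Ee^{s\mathcal L}\le e^{s(s+1)a^2/2}$ for $s>0$ (Bun and Steinke, 2016, Proposition 3.3). Each report's bound is determined by the preceding transcript. The associated exponential supermartingale thus gives $\mathbb Ee^{s\mathcal L_{\rm total}}\le e^{s(s+1)v/2}$. By Markov's inequality, except with probability $\delta$,
$$\mathcal L_{\rm total}\le v/2+\sqrt{2v\log(1/\delta)}\le\epsilon .$$
This implies $(\epsilon,\delta)$-PLDP.

**Accuracy.** Ignore the halting rule first. Given the past, the records of a batch are i.i.d. with mean $q^\pi/\sqrt H$, and $\alpha n_0\ge D\kappa^2$. There are at most $K$ calls. By Lemma B.2, all are accurate with probability at least $1-\beta/2$.

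By Lemma B.1, a player's conditional expected charge in one stage is at most
$$\frac{\alpha t^{\gamma-1}}\iota\,(1+2t\cdot t^{-\gamma})\le\frac{3\alpha}\iota .$$
These expectations sum to at most $3$ over the run. Each selection coin adds a charge in $[0,1]$, so her total charge $C$ satisfies $\mathbb Ee^{C}\le e^{3(e-1)}\le e^6$. The Privatizer therefore halts with probability at most $ne^{6-\iota}\le\beta/2$. ∎

## Appendix C. Proof of Theorem 4.2

Write $\psi_J=\sum_{e\in J}\psi_e$. All norms in this appendix are Euclidean.

**Reduction to bipartite graphs.** Color the vertices independently and uniformly with two colors, and let $C$ be the set of bichromatic edges. Then $\psi_E=2\,\mathbb E_C\psi_C$. By Jensen's inequality,
$$\mathbb E\|\mathbb E[\psi_E|Z]\|^2\le4\,\mathbb E_C\,\mathbb E\|\mathbb E[\psi_C|Z,x_{E\setminus C}]\|^2 .$$
Given $x_{E\setminus C}$, the hypotheses hold for the graph with edge set $C$. It suffices to prove the bound with constant $100$ for bipartite graphs.

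**The posterior.** Fix $z$ of positive marginal density. By hypothesis 2, $p(z|x)>0$ for all $x$. The posterior is the prior tilted by $e^F$, where
$$F(x)=\sum_if_i(x_{E_i}),\qquad f_i=\log p_i(z,\cdot).$$
Changing one star changes $F$ by at most $\epsilon$.

For an edge $e=ij$, let $o(e)\le\epsilon$ be the largest change in $F$ caused by changing $x_e$ alone. Define
$$\ell_i(e)=\max_{v,v',y,y'}\big[f_i(v,y)-f_i(v',y)-f_i(v,y')+f_i(v',y')\big],$$
where $v,v'$ are values of $x_e$ and $y,y'$ are values of $x_{E_i\setminus e}$. Put $\ell(e)=\ell_i(e)+\ell_j(e)$.

A *pinning* $\omega$ fixes the values of some edges, and the other edges are *free*. Let $\mathbb E^\omega$ denote the posterior expectation given $\omega$. We use two elementary facts.

**(F1)** If a law $Q'$ has density in $[e^{-a},e^a]$ with respect to $Q$, then $|\mathbb E_{Q'}G-\mathbb E_QG|\le(e^a-1)\,\mathbb E_Q|G-c|$ for every function $G$ and constant $c$.

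**(F2)** Under any pinning, the free edges of one star have joint density in $[e^{-\epsilon},e^\epsilon]$ with respect to their prior. A single free edge $e$ has density in $[e^{-o(e)},e^{o(e)}]$. Indeed, this is immediate when all other edges are fixed, and averaging preserves the bounds.

**Lemma C.1.** *For every vertex $j$, $\sum_{i\sim j}\ell_i(ij)\le2\epsilon$. Moreover,*
$$\sum_e\ell(e)\le2n\epsilon,\qquad\sum_eo(e)\le\sum_e\ell(e)+\frac{n\epsilon}2\le\frac52n\epsilon .$$

*Proof.* Since the graph is bipartite, the sets $E_i\setminus\{ij\}$ for $i\sim j$ are disjoint from each other and from $E_j$. The maximizers in all the $\ell_i(ij)$ can therefore be chosen simultaneously. They give two configurations $v,v'$ of $E_j$ and, after an arbitrary extension, two configurations $y,y'$ of its complement. Consider
$$F(v,y)-F(v',y)-F(v,y')+F(v',y')\le2\epsilon .$$
The factor $f_j$ cancels, as do the factors of vertices not adjacent to $j$. What remains is $\sum_{i\sim j}\ell_i(ij)$. Summing over $j$ bounds $\sum_e\ell(e)$.

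Next, for each $e$ choose values $v_e,v'_e$ such that switching from $v_e'$ to $v_e$ increases $F$ by $o(e)$ in some configuration. In every configuration, this switch increases $F$ by at least $o(e)-\ell(e)$. Switching the edges of $E_j$ one at a time gives $\sum_{e\in E_j}(o(e)-\ell(e))\le\epsilon$. Sum over $j$, noting that each edge is counted twice. ∎

**Lemma C.2.** *Let $\omega,\omega'$ pin the same set of edges, including all of $E_j$, and agree outside $E_j$. For every set $J$ of free edges,*
$$\|\mathbb E^\omega\psi_J-\mathbb E^{\omega'}\psi_J\|\le9\epsilon\sigma\sqrt d .$$

*Proof.* Fix a unit vector and let $G_J$ be its inner product with $\psi_J$. Define the finite number
$$\Gamma=\max_{\omega,k,J}\ \mathbb E^\omega\big|\mathbb E^\omega[G_J|x_{E_k}]-\mathbb E^\omega G_J\big|,$$
where the maximum is over all pinnings, vertices and sets of free edges.

Pass from $\omega$ to $\omega'$ one edge at a time. All arguments of $f_j$ are pinned. So changing the edge $jk$ multiplies the law of the free edges by a function of $x_{E_k}$ alone, with values in $[e^{-\ell_k(jk)},e^{\ell_k(jk)}]$. Apply (F1) to the conditional expectation of $G_J$ given $x_{E_k}$, and then use Lemma C.1:
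$$|\mathbb E^\omega G_J-\mathbb E^{\omega'}G_J|\le\sum_{k\sim j}(e^{\ell_k(jk)}-1)\,\Gamma\le(e^{2\epsilon}-1)\,\Gamma. \tag{4}$$

To bound $\Gamma$, take any $\omega,k,J$ in its definition. Split $J$ into $J_1=J\cap E_k$ and $J_2=J\setminus E_k$. By (F2) and independence under the prior,
$$\mathbb E^\omega|G_{J_1}-\mathbb E^\omega G_{J_1}|\le(\mathbb E^\omega G_{J_1}^2)^{1/2}\le e^{\epsilon/2}\sigma\sqrt d .$$
By (4), applied to the star $E_k$, any two values of $\mathbb E^\omega[G_{J_2}|x_{E_k}]$ differ by at most $(e^{2\epsilon}-1)\Gamma$. Therefore
$$\Gamma\le e^{\epsilon/2}\sigma\sqrt d+(e^{2\epsilon}-1)\Gamma .$$
For $\epsilon\le1/4$ we have $e^{2\epsilon}-1\le2.6\epsilon\le0.65$, so $\Gamma\le3.3\,\sigma\sqrt d$. Substitute into (4) and maximize over the unit vector. ∎

*Proof of Theorem 4.2.* Put $M_e=\mathbb E[\psi_e|Z]$. We must bound $\sum_{e,e'}\mathbb E\langle M_e,M_{e'}\rangle$.

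**Edges that share an endpoint.** By (F1) and (F2),
$$\Big\|\sum_{e\in E_i}M_e\Big\|\le2\epsilon\sigma\sqrt d,\qquad\|M_e\|\le2\sigma\,o(e).$$
By Lemma C.1, the ordered pairs sharing an endpoint, including $e=e'$, contribute
$$\sum_i\Big\|\sum_{e\in E_i}M_e\Big\|^2-\sum_e\|M_e\|^2\le2\epsilon\sigma\sqrt d\cdot2\sum_e\|M_e\|\le20\,\epsilon^2\sigma^2n\sqrt d . \tag{5}$$

**Disjoint edges.** For $e=ij$, let $N_e=(E_i\cup E_j)\setminus\{e\}$ and $J_e=E\setminus(E_i\cup E_j)$. Write $\mathrm{cov}$ for the trace of the cross-covariance. Under the prior, $\psi_e$ and $\psi_{J_e}$ are independent and centered. Hence
$$\sum_{e'\in J_e}\mathbb E\langle M_e,M_{e'}\rangle=-\mathbb E\,\mathrm{cov}(\psi_e,\psi_{J_e}\,|\,Z). \tag{6}$$

Fix $Z=z$ and work under the posterior. No factor involves both $e$ and an edge of $J_e$, so $x_e$ and $x_{J_e}$ are independent given $x_{N_e}$. Thus
$$\mathrm{cov}(\psi_e,\psi_{J_e})=\mathrm{cov}\big(\mathbb E[\psi_e|x_{N_e}],\ \mathbb E[\psi_{J_e}|x_{N_e}]\big).$$
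Its absolute value is at most the product of the diameters of the ranges of these two vectors.

- Any two conditional laws of $x_e$ given $x_{N_e}$ have density ratio in $[e^{-\ell(e)},e^{\ell(e)}]$, and $\ell(e)\le4\epsilon\le1$. By (F1) and (F2), the first diameter is at most $(e^{\ell(e)}-1)e^{\epsilon/2}\sigma\le2\sigma\ell(e)$.
- By conditional independence, the second vector equals $\mathbb E[\psi_{J_e}|x_{E_i\cup E_j}]$. Changing $E_i$ and then $E_j$, Lemma C.2 bounds its diameter by $18\epsilon\sigma\sqrt d$.

So for every $z$, the covariances in (6) have total absolute value at most
$$36\,\epsilon\sigma^2\sqrt d\,\sum_e\ell(e)\le72\,\epsilon^2\sigma^2n\sqrt d .$$
Together with (5), this proves the bipartite bound with constant $92$.

**The pairwise case.** If the density factors over edges, then on any graph $F$ is additive and the posterior is a product law. All cross terms vanish by the identity used in (6). Additivity gives $\sum_{e\in E_j}o(e)\le\epsilon$ for each $j$. Therefore
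$$\sum_e\|M_e\|^2\le4\sigma^2\epsilon\sum_eo(e)\le2\epsilon^2\sigma^2n.\qquad∎$$

## Appendix D. Remaining proofs for Section 5

**Transcripts satisfy the hypotheses of Theorem 4.2.** A player has finitely many possible inputs. Given the preceding transcript, her next message therefore has a density with respect to the average of its laws over those inputs. Chain these averages with the agent's own kernels to obtain a reference measure on transcripts. The density of the transcript is the product of the message densities.

Grouping this product by sender gives hypothesis 1. In a pairwise protocol we may instead group it by pair. Pure privacy gives hypothesis 2 outside a null set, simultaneously for all of the finitely many neighboring inputs.

*Proof of Theorem 5.3.* **The games.** There is an idle initial state, an absorbing good state with reward one, an absorbing bad state, and $S-3$ decision states. All other rewards are zero.

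A *site* is a decision state together with a step $h\in\{2,\dots,\lfloor H/2\rfloor\}$. There are $L=\Omega(HS)$ sites. Choose the time-dependent transitions from the idle state so that each episode visits one uniformly random site, whatever the actions.

Give each action $a$ of the max-player a sign $\chi(a)$, using both signs. For $\theta\in[-\frac12,\frac12]^L$, action $a$ at site $l$ leads to the good state with probability $(1+\chi(a)\theta_l)/2$, and otherwise to the bad state.

Let $\bar\chi_l\in[-1,1]$ be the expected sign prescribed at site $l$, averaged over the $K$ announced policies. It is a function of the transcript. At least $H/2$ steps remain after each site, so
$$\mathrm{Regret}(K)\ge\frac{HK}{4L}\sum_{l}\big(|\theta_l|-\theta_l\bar\chi_l\big). \tag{7}$$

**Removing adaptivity from the data.** For each episode, draw in advance a site $l_k$ and a sign $y_k$ with $\mathbb P_\theta(l,y)=(1+y\theta_l)/(2L)$. Also draw a seed $\zeta_k$ for sampling actions. Let the episode reach the good state exactly when $\chi(a)=y_k$. This generates the correct process.

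Let $x_e$ collect the variables $(l_k,y_k)$ of the pair $e$. These collections are independent across pairs. Append all the seeds to $Z$. For a fixed value of this enlarged $Z$, the policies and seeds are fixed, so the trajectories of pair $e$ are a function of $x_e$ alone. Substituting these functions into the transcript density preserves both hypotheses of Theorem 4.2, and also the factorization over pairs when it holds.

**Information.** The score of one episode is $y_k/(1+y_k\theta_{l_k})$ times the $l_k$-th basis vector. Its covariance is at most $\frac4{3L}I$. So the score $\psi_e$ of $x_e$ satisfies the theorem with $\sigma^2=4m/(3L)$. Writing $M=\mathbb E_\theta[\psi_E|Z]$, we obtain for every $\theta$
$$\mathbb E_\theta\|M\|^2\le\mathcal I:=600\,\epsilon^2nm\sqrt d/L .$$
Put $G_l(\theta)=\mathbb E_\theta\bar\chi_l$. Then $\partial_lG_l=\mathbb E_\theta[\bar\chi_lM_l]$, and Cauchy–Schwarz gives
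$$\frac1L\sum_l|\partial_lG_l|\le\sqrt{\mathcal I/L}.$$

**Averaging.** Draw $\theta$ uniformly from $[-\theta_0,\theta_0]^L$, where $\theta_0=\frac12\min\{1,\sqrt{L/\mathcal I}\}$. Integrating by parts in each coordinate,
$$\frac1L\sum_l\mathbb E[\theta_lG_l]=\frac1L\sum_l\mathbb E\Big[\frac{\theta_0^2-\theta_l^2}2\,\partial_lG_l\Big]\le\frac{\theta_0^2}2\sqrt{\frac{\mathcal I}L}\le\frac{\theta_0}4 .$$
Since $\mathbb E|\theta_l|=\theta_0/2$, inequality (7) gives average regret at least $HK\theta_0/16$. Some $\theta$ attains this value, which proves the general bound.

For pairwise protocols, the second part of Theorem 4.2 removes the factor $\sqrt d$ from $\mathcal I$. Both statements for leagues follow by substituting $nm=2K/d$. ∎

*Proof of Corollary 5.5.* For the upper bound, make one call to the pure Star Privatizer, using the $N=K=\binom n2$ edge indicators as records. Take $H=D=\alpha=1$, $d=n-1$, $n_0=n/2$ and $\beta=1/n$. The assumption on $\epsilon$ gives $n_0\ge\kappa^2$. The privacy and halting arguments of Lemma 5.1 apply unchanged. Lemma B.2 gives expected error at most $\kappa/\sqrt N+\beta=\widetilde O(n^{-3/4}/\epsilon)$. Each stage is one round.

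For the lower bound, the score of an edge has variance at most $16/3$ when $p\in[\frac14,\frac34]$. By Theorem 4.2, the Fisher information of the transcript is $O(\epsilon^2n^{3/2})$ on this interval. By Cauchy–Schwarz, the probability of any event has derivative $O(\epsilon n^{3/4})$ in $p$. So two parameters at distance $c\,n^{-3/4}/\epsilon$, for a small absolute constant $c$, give transcript laws within total variation distance $1/2$. Any estimator then has expected error $\Omega(n^{-3/4}/\epsilon)$ at one of them. ∎
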